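\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\TV}{TV}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\frakJ}{\mathfrak{J}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}

\title{A Short Proof of the Kernel Reuse Theorem\\ for Distribution Divergence in Non-Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Wang, Tay and Chen: a learned composition kernel whose normalized maximum mean discrepancy attains the total variation distance also recovers the chi-squared divergence. The proof uses the equality case of the Cauchy--Schwarz inequality and a single positive function. It gives a stronger conclusion, namely that the hypothesis holds only when the two distributions coincide. This degeneracy cannot be removed by changing a constant, since the theorem becomes false when the total variation distance is multiplied by any factor in $(0,1)$. We also prove the underlying integral probability metric formulas with an explicit witness, and compute how much of the chi-squared divergence an arbitrary composition kernel recovers.
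\end{abstract}

\section{Introduction}
The total variation (TV) distance and the $\chi^2$-divergence are two standard ways to compare probability measures. Wang, Tay and Chen \citep{WTC} estimate both on a compact sample space $\Omega$ with one kernel. They compose a universal kernel on $\bbR^d$ with a trainable map $\Omega\to\bbR^d$, and train the map to maximize a normalized maximum mean discrepancy (MMD), which is a lower bound for the TV distance. The trained kernel is then inserted into a regularized formula for the $\chi^2$-divergence.

Sharing the kernel is the feature by which they distinguish their work, and it rests on \citep[Theorem~2]{WTC}, which we call the \emph{kernel reuse theorem}. It says that if the trained kernel attains the TV distance, then the regularized formula tends to the $\chi^2$-divergence as the regularization vanishes, whether or not that kernel is universal on $\Omega$.

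\paragraph{Motivation}
The argument in \citep[Appendix~F]{WTC} has two cases. For a universal kernel, it combines a variational formula, a density lemma and a limit formula. For any other kernel, it places the reproducing kernel Hilbert space (RKHS) inside an auxiliary universal one, and argues that this subspace is invariant under the inverse square root of a regularized covariance operator. On the way, it infers that two mean embeddings lie in the subspace because their difference does, which is not a valid inference in general. We want a complete proof that needs none of these steps.

\paragraph{Our approach}
We examine the hypothesis. If the distributions differ, a witness function that attains the TV distance takes both values $+1$ and $-1$. For a witness in the normalized RKHS ball, this forces two feature vectors to be opposite. Every function in the RKHS then takes opposite values at the two corresponding points. That is impossible, because the RKHS of a composition kernel contains a positive function.

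\paragraph{Related works}
Integral probability metrics (IPMs) are treated by M\"uller \citep{Mul}. The closest precursor of our proof is the bound of the MMD by the TV distance due to Sriperumbudur et al.\ \citep[Theorem~14]{Sri09}, \citep[Theorem~21]{Sri10}; what we do is inspect its equality case. The exclusion of opposite feature vectors is a two-point instance of the known strict positive definiteness of universal kernels \citep{Ste,Sri11}. Steinwart and Ziegel \citep{SZ} exhibit another gap between the two metrics: distributions far apart in TV can be close in MMD.

The regularized statistic goes back to Harchaoui, Bach and Moulines \citep{HBM}. Chen et al.\ \citep{Chen} prove its convergence to the $\chi^2$-divergence for $c_0$-universal kernels, a result that does not cover non-injective trained maps. For finite-dimensional features, Bach \citep[Proposition~1]{Bach} characterizes when such moment formulas are exact, and he interprets feature learning as a search for sufficient statistics. Our Proposition~\ref{prop:limit} is a version of these facts for composition kernels, based on the least-squares view of density ratios \citep{KHS}. We know of no earlier proof of the kernel reuse theorem other than the argument in \citep{WTC}, and of no earlier observation that its hypothesis is degenerate.

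\paragraph{Contributions}
We prove the kernel reuse theorem with no additional assumption, and show that its hypothesis forces the two distributions to be equal (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, depends on no other theorem or proposition of this paper or of \citep{WTC}. We then show that the obvious ways of relaxing the hypothesis make the theorem false (Proposition~\ref{prop:example}). The sample-based results of \citep{WTC} are separate statements and are not considered here.

Section~\ref{sec:prelim} collects the facts about kernels that we need. Section~\ref{sec:ipm} treats the IPM formulas for the two divergences, and Section~\ref{sec:rkhs} treats the kernel reuse theorem. Proofs are in the appendices.

\paragraph{Notations}
Throughout, $\Omega$ is a compact topological space and $\bbP,\bbQ$ are Borel probability measures on it. We write $C(\Omega)$ for the continuous real functions, $\norm{\cdot}_\infty$ for the uniform norm, and $\norm{f}_{\bbQ}=\E_{\bbQ}[f^2]^{1/2}$.

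\section{Preliminaries}\label{sec:prelim}
This section recalls standard material, which can be found in \citep{PR,Ste}.

\subsection{Review of RKHS}
A positive semidefinite kernel $\kappa$ on $\Omega$ has an RKHS $\calK$ and a feature map $\Phi(x)=\kappa(x,\cdot)$, with $f(x)=\ip{f}{\Phi(x)}_{\calK}$ for all $f\in\calK$. Put $M=\sup_x\kappa(x,x)$. Then $\norm{\Phi(x)}_{\calK}^2\le M$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\norm{f}_\infty\le\sqrt{M}\,\norm{f}_{\calK}.
\end{equation}

\subsection{Universal and Composition Kernels}
A kernel $k$ on $\bbR^d$ with RKHS $\calH$ is \emph{universal} if, for each compact $S\subset\bbR^d$, the restrictions to $S$ of the functions in $\calH$ form a dense subspace of $C(S)$. A \emph{composition kernel} on $\Omega$ is a continuous bounded kernel
\[
\kappa(x,y)=k(g(x),g(y)),
\]
where $k$ is universal and $g:\Omega\to\bbR^d$ is continuous. Its RKHS is $\calK=\{u\circ g:u\in\calH\}$ by the pull-back theorem \citep[Chapter~5]{PR}. Approximating the constant $1$ on the compact set $g(\Omega)$ to within $1/2$, we find that
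\begin{equation}\label{eq:pos}
\text{some $p\in\calK$ is strictly positive on $\Omega$.}
\end{equation}
In particular, $M>0$.

\section{IPMs and Divergence}\label{sec:ipm}
In this section, we express both divergences and all IPMs through one function.

\begin{Assumption}\label{asm:ac}
We have $\bbP\ll\bbQ$.
\end{Assumption}
This assumption, also made in \citep{WTC}, is in force from now on. Set $h=\mathrm{d}\bbP/\mathrm{d}\bbQ-1$, so that $\E_{\bbQ}[h]=0$. For a class $\calF$ of bounded measurable witness functions, define
\begin{gather*}
\W[\calF,\bbP,\bbQ]=\sup_{f\in\calF}\bigl(\E_{\bbP}[f]-\E_{\bbQ}[f]\bigr)=\sup_{f\in\calF}\E_{\bbQ}[fh],\\
\TV(\bbP,\bbQ)=\E_{\bbQ}[|h|],\qquad \chi^2(\bbP,\bbQ)=\E_{\bbQ}[h^2].
\end{gather*}
Thus $\TV(\bbP,\bbQ)=2\sup_A|\bbP(A)-\bbQ(A)|$. This is the definition in \citep[Appendix~A]{WTC}, and it is the one for which their Theorem~1 holds. Section~3 of that paper also mentions the convention with an extra factor $1/2$, which we settle in Section~\ref{sec:relax}.

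Let $C_\infty(\Omega)$ and $C_2(\Omega,\bbQ)$ consist of the $f\in C(\Omega)$ with $\norm{f}_\infty\le1$ and $\norm{f}_{\bbQ}\le1$, respectively.

\begin{Theorem}[{\citep[Theorem~1]{WTC}}]\label{thm:ipm}
If $h$ has a continuous version, then
\[
\W[C_\infty(\Omega),\bbP,\bbQ]=\TV(\bbP,\bbQ),\qquad
\W^2[C_2(\Omega,\bbQ),\bbP,\bbQ]=\chi^2(\bbP,\bbQ).
\]
\end{Theorem}
These are instances of classical $L^p$ duality. Appendix~\ref{app:ipm} obtains both from one explicit witness, using the familiar smoothing $t/(|t|+\epsilon)$ of the sign function.

\section{Divergence under RKHS}\label{sec:rkhs}
In this section, we state the main theorem and determine its scope. The method of \citep{WTC} attaches two witness classes to a composition kernel:
\begin{align*}
\widetilde{\calK}(\Omega)&=\{f\in\calK:\norm{f}_{\calK}\le1/\sqrt{M}\},\\
\calK_2^\lambda(\Omega,\bbQ)&=\{f\in\calK:\norm{f}_{\bbQ}^2+\lambda\norm{f}_{\calK}^2\le1\},\qquad\lambda>0.
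\end{align*}
The first gives the normalized MMD, and the second gives the regularized formula for the $\chi^2$-divergence.

\subsection{Reusing a Learned Composition Kernel}
Fix a universal kernel $k$ on $\bbR^d$. Let $\frakJ=\{k_\theta=k(g_\theta(\cdot),g_\theta(\cdot)):\theta\in\Theta\}$ be any family of composition kernels, with RKHSs $\calK_\theta$.

\begin{Theorem}[Kernel reuse]\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
\sup_{k_\theta\in\frakJ}\W[\widetilde{\calK}_\theta(\Omega),\bbP,\bbQ]=\TV(\bbP,\bbQ),
\end{equation}
and let $\calK$ be the RKHS of a maximizing kernel. Then
\begin{equation}\label{eq:concl}
\lim_{\lambda\to0}\W^2[\calK_2^\lambda(\Omega,\bbQ),\bbP,\bbQ]=\chi^2(\bbP,\bbQ).
\end{equation}
In fact $\bbP=\bbQ$, and both sides of \eqref{eq:concl} are zero.
\end{Theorem}
See Appendix~\ref{app:main} for the proof. The statement up to \eqref{eq:concl}, including the choice of a maximizer, is \citep[Theorem~2]{WTC}. We use neither continuity of $h$ nor their standing assumption that $\Omega$ embeds in $\bbR^d$.

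The last assertion is consistent with the sufficient condition for \eqref{eq:hyp} in \citep[Proposition~2]{WTC}. That condition asks for an embedding $g_\theta$ under which the difference of the two mean embeddings is a multiple of one feature vector. By universality, it implies $\bbP-\bbQ=t\delta_x$ for some $t$ and $x$, and comparing total masses gives $t=0$.

\subsection{The Limit for an Arbitrary Composition Kernel}
Since \eqref{eq:hyp} is never attained for distinct distributions, we record what the left-hand side of \eqref{eq:concl} equals without that hypothesis.

\begin{Proposition}\label{prop:limit}
Suppose $\chi^2(\bbP,\bbQ)<\infty$. Let $\calK$ be the RKHS of a composition kernel $k(g(\cdot),g(\cdot))$, and put $h_g=\E_{\bbQ}[h\mid g]$. Then
\[
\lim_{\lambda\to0}\W^2[\calK_2^\lambda(\Omega,\bbQ),\bbP,\bbQ]
=\norm{h_g}_{\bbQ}^2=\chi^2(\bbP,\bbQ)-\norm{h-h_g}_{\bbQ}^2 .
\]
\end{Proposition}
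See Appendix~\ref{app:limit} for the proof. When the divergence is finite, \eqref{eq:concl} therefore holds exactly when $\mathrm{d}\bbP/\mathrm{d}\bbQ$ is almost surely a Borel function of $g$, that is, when $g$ is a sufficient statistic for $\{\bbP,\bbQ\}$. This includes every injective $g$.

\subsection{Relaxing the Hypothesis}\label{sec:relax}
One might try to obtain a nondegenerate theorem by rescaling the TV distance in \eqref{eq:hyp}, or by replacing $\widetilde{\calK}(\Omega)$ with the larger class $\calK_\infty(\Omega)=\{f\in\calK:\norm{f}_\infty\le1\}$. Both attempts fail on three points, even when all maps $g$ are available.

\begin{Proposition}\label{prop:example}
Let $\Omega=\{1,2,3\}$, $\bbP=(\frac56,\frac16,0)$ and $\bbQ=(\frac13,\frac13,\frac13)$. For each $c\in(0,1)$, there is a universal kernel $k$ on $\bbR$ such that the family $\frakJ$ formed from all maps $\Omega\to\bbR$ satisfies
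\[
\max_{k_\theta\in\frakJ}\W[\widetilde{\calK}_\theta(\Omega),\bbP,\bbQ]=c\,\TV(\bbP,\bbQ).
\]
The RKHS $\calK$ of every maximizer satisfies $\W[\calK_\infty(\Omega),\bbP,\bbQ]=\TV(\bbP,\bbQ)$, and yet
\[
\lim_{\lambda\to0}\W^2[\calK_2^\lambda(\Omega,\bbQ),\bbP,\bbQ]=\frac98<\frac76=\chi^2(\bbP,\bbQ).
\]
\end{Proposition}
See Appendix~\ref{app:example} for the proof. Taking $c=1/2$ shows that the kernel reuse theorem is false under the other convention for the TV distance. In the example, training merges the points at which $h$ has the same sign. This preserves the TV distance but loses part of the $\chi^2$-divergence.

\section{Conclusion}
The kernel reuse theorem holds because a composition kernel has no pair of opposite feature vectors. For the same reason, it applies only to equal distributions. For distinct distributions with finite $\chi^2$-divergence, reuse is exact precisely when the trained map is sufficient, and maximizing the MMD does not guarantee sufficiency.

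\appendix
\section{Proof of Theorem~\ref{thm:ipm}}\label{app:ipm}
Let $w=|h|$ for the first identity, and let $w$ be the constant $\norm{h}_{\bbQ}$ for the second. In both cases we must show that the IPM equals $\E_{\bbQ}[w]$, and H\"older's inequality shows that it is at most $\E_{\bbQ}[w]$. For $\epsilon>0$, the continuous function $f=h/(w+\epsilon)$ belongs to the relevant witness class, and
\[
\E_{\bbQ}[fh]=\E_{\bbQ}\Bigl[\frac{w^2}{w+\epsilon}\Bigr]\ge\E_{\bbQ}[w]-\epsilon .
\]
Let $\epsilon\to0$. \eop

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:cs}, the linear functional $f\mapsto\E_{\bbQ}[fh]$ is bounded on the Hilbert space $\calK$, so it attains its supremum over the ball $\widetilde{\calK}(\Omega)$ at some $f$. We have $|f|\le1$ by \eqref{eq:cs}, and $\E_{\bbQ}[fh]=\E_{\bbQ}[|h|]$ by \eqref{eq:hyp}. Hence $fh=|h|$ holds $\bbQ$-almost surely.

Suppose $\bbP\ne\bbQ$. As $\E_{\bbQ}[h]=0$, both $\{h>0\}$ and $\{h<0\}$ have positive measure, so there are points $x_\pm$ with $f(x_\pm)=\pm1$. Then
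\[
\norm{\Phi(x_\pm)\mp Mf}_{\calK}^2
=\norm{\Phi(x_\pm)}_{\calK}^2-2M+M^2\norm{f}_{\calK}^2\le M-2M+M=0 .
\]
Thus $\Phi(x_+)+\Phi(x_-)=0$. Taking the inner product with the positive function $p$ of \eqref{eq:pos} gives $p(x_+)+p(x_-)=0$, a contradiction.

Therefore $\bbP=\bbQ$. The $\chi^2$-divergence and every IPM vanish, and \eqref{eq:concl} follows. \eop

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Let $L\subseteq L^2(\bbQ)$ be the closed subspace of Borel functions of $g$, so that $h_g$ is the orthogonal projection of $h$ onto $L$. The restrictions of the functions in $\calH$ are uniformly dense in $C(g(\Omega))$, which is dense in $L^2(\bbQ\circ g^{-1})$ because $g(\Omega)$ is a compact metric space. Hence $\calK$ is dense in $L$.

As $\lambda\downarrow0$, the classes $\calK_2^\lambda(\Omega,\bbQ)$ increase to $B=\{f\in\calK:\norm{f}_{\bbQ}<1\}$, which is dense in the unit ball of $L$. Therefore
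\[
\lim_{\lambda\to0}\W[\calK_2^\lambda(\Omega,\bbQ),\bbP,\bbQ]
=\sup_{f\in B}\E_{\bbQ}[fh]=\sup_{f\in B}\E_{\bbQ}[fh_g]=\norm{h_g}_{\bbQ}.
\]
The second equality of the proposition is Pythagoras' theorem. \eop

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\paragraph{Step 1: the kernel}
Put $\rho=1-2c^2\in(-1,1)$, $a=\max\{-\rho,0\}$ and $b=\max\{\rho,0\}$, and define
\[
k(u,v)=a\cos(\pi(u-v))+b+(1-|\rho|)\max\{1-|u-v|,0\}.
\]
Then $\rho\le k\le1$ and $k(0,1)=\rho$, while $k(u,v)=1$ exactly when $u=v$.

Universality follows from the usual Fourier argument \citep{MXZ}. We have $k(u,v)=\int e^{i\omega(u-v)}\ud\Lambda(\omega)$ for the finite positive measure
\[
\Lambda=\frac a2(\delta_\pi+\delta_{-\pi})+b\,\delta_0+(1-|\rho|)\frac{1-\cos\omega}{\pi\omega^2}\ud\omega ,
\]
so $k$ is positive semidefinite. If a finite signed measure $\nu$ on a compact set $S\subset\bbR$ annihilates $\calH$, then $0=\iint k\ud\nu\ud\nu=\int|\widehat\nu|^2\ud\Lambda$. The density in $\Lambda$ is positive almost everywhere and $\widehat\nu$ is continuous, so $\widehat\nu=0$ and $\nu=0$. By the Hahn--Banach and Riesz representation theorems, $\calH$ restricts to a dense subspace of $C(S)$.

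\paragraph{Step 2: the maximizers}
Here $h=(\frac32,-\frac12,-1)$, so $\TV(\bbP,\bbQ)=1$ and $\chi^2(\bbP,\bbQ)=\frac76$. For a map $g$, write $\kappa_{ij}=k(g(i),g(j))$. Since $M=1$ and $\bbP-\bbQ=(\frac12,-\frac16,-\frac13)$,
\begin{align*}
\W^2[\widetilde{\calK}(\Omega),\bbP,\bbQ]
&=\bigl\lVert\tfrac12\Phi(1)-\tfrac16\Phi(2)-\tfrac13\Phi(3)\bigr\rVert_{\calK}^2\\
&=\frac7{18}+\frac{\kappa_{23}}9-\frac{\kappa_{12}}6-\frac{\kappa_{13}}3
\le\frac{1-\rho}2=c^2 .
\end{align*}
Equality holds exactly when $\kappa_{23}=1$ and $\kappa_{12}=\kappa_{13}=\rho$. So $g=(0,1,1)$ is a maximizer, and every maximizer has $g(2)=g(3)\ne g(1)$.

For such a $g$, universality shows that $\calK$ is a dense subspace of the two-dimensional space $\{f:f(2)=f(3)\}$, and hence equals it. It contains $(1,-1,-1)$, so $\W[\calK_\infty(\Omega),\bbP,\bbQ]=1$. Finally, $h_g=(\frac32,-\frac34,-\frac34)$, and Proposition~\ref{prop:limit} gives the limit $\norm{h_g}_{\bbQ}^2=\frac98$. \eop

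\end{document}
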